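\documentclass[draftcls,12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\RGV}{R_{\mathrm{GV}}}

\begin{document}

\title{Multicast with Worst-Case Symbol Errors over Large Alphabets: The Gilbert--Varshamov Rate Is Asymptotically Optimal on the Worst Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multicast over acyclic networks with unit-capacity edges, in the model of Wang and Jaggi: an omniscient adversary may alter a bounded total number of $q$-ary symbols, anywhere in the network. Nodes may apply arbitrary functions, and every sink must decode uniquely with zero error. Let $\delta$ be twice the number of errors divided by the number of symbols on a minimum cut. We show that the least capacity of any network, per symbol of the cut, is $1+o(1)$ times the {\it Gilbert--Varshamov} rate $1-H_q(\delta)$. Here $q\to\infty$ after the block-length, and $1-\delta\ge q^{-1+\varepsilon}$. Since a single sink can be served with algebraic-geometry codes, the max-flow min-cut theorem of network coding fails for symbol errors over large fixed alphabets. When $1-\delta=q^{-a}$ with $0<a<1/2$, the multicast capacity can be only $1-a+o(1)$ times the rate available to each sink alone. The converse holds for all nonlinear codes on an explicit network. The matching scheme works on every network, with a rate that does not depend on the number of edges. The binary alphabet is not covered.
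\end{abstract}

\section{Introduction}
A message is to be sent to several receivers through a network, and an adversary may corrupt a limited number of the symbols in transit.

Wang and Jaggi~\cite{WJ} proposed this {\it worst-case symbol error} model for networks whose link qualities cannot be predicted. They fixed a linear network code inside the network and derived analogues of the classical coding bounds for the resulting end-to-end channel. This leaves the question of what the network itself can carry, when the internal nodes may do anything.

One might expect the answer to depend only on the minimum cut. Without errors~\cite{ACLY}, with independent random noise on each link~\cite{SYC}, and with a bounded number of corrupted packets~\cite{YC}, any rate available to each receiver separately is available to all of them together. For symbol errors, one receiver can be served by routing the best classical code along edge-disjoint paths. The corresponding max-flow min-cut theorem would say that multicast always attains the rate of that code.

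We show that this is false, and determine asymptotically what replaces it. Over large alphabets, the rate that a minimum cut guarantees is that of a {\it random} code on the cut, namely the Gilbert--Varshamov (GV) rate. In the high-noise regime algebraic-geometry codes beat the GV rate by a factor approaching two. On some networks this whole factor is lost, whatever the nodes do.

The main tool in the converse is a {\it low-leakage coupling} (Section~\ref{sec:coupling}). It turns one random packet into another with any prescribed distribution, making many symbols agree while revealing little about the input. It needs no algebraic structure, and so applies to arbitrary codes.

\subsection{Earlier Work on Network Error Correction}
The model first appeared, for bit-flips, in~\cite{WJL}. The upper bounds of~\cite{WJL,WJ} assume linear internal nodes, and their GV-type lower bound deteriorates as the network grows. Ravagnani and Kschischang~\cite{RK} showed how to carry point-to-point upper bounds over to the cuts of a network with arbitrary nodes. Bounds that treat one sink at a time cannot separate multicast from unicast. Simple cut-set bounds are known to be loose for packet adversaries when links have unequal capacities~\cite{KHEA}, when the adversary controls nodes~\cite{KTT}, or when it is confined to certain edges~\cite{BKR,HKKR}. In our setting all edges are alike and all are vulnerable.

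Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ} showed that the GV bound is not tight on one link. Alrabiah, Guruswami and Li~\cite{AGL} showed that this phenomenon has no counterpart for the generalized Singleton bound of list decoding. Our converse is similar in spirit, but concerns unique decoding and uses a different method.

Several ideas in our proofs come from elsewhere. The coupling adapts to arbitrary input and output distributions the strong data-processing property of the $q$-ary symmetric channel studied by Gu and Polyanskiy~\cite{GP}. Comparing noise with a random subset of coordinates is an idea of Samorodnitsky~\cite{Sam} and of Polyanskiy and Wu~\cite{PW}. Removing correlations by revealing a few random variables is the pinning method of~\cite{Mon,RT}, and Lemma~\ref{lem:spread} uses spreadness in the sense of~\cite{ALWZ}. Our scheme combines random linear network coding~\cite{Ho}, reliability information as in Forney's decoder~\cite{For}, and the distinguishability argument of Avestimehr, Diggavi and Tse~\cite{ADT}.

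\section{Model}
\subsection{Network model}
A network $\calG$ is a finite directed acyclic multigraph with $E$ edges, a source with no incoming edges, and a set of sinks. Let $C\ge1$ be the smallest mincut between the source and a sink. Each edge carries one {\it packet} in $\Sigma^n$, where $|\Sigma|=q$. We write $\agr(x,y)$ for the number of positions where two words agree.

\subsection{Code model}
\noindent{\bf Nodes:} The packets leaving the source are arbitrary functions of a message $M\in\calM$. The packets leaving any other node are arbitrary functions of the packets it receives.

\noindent{\bf Noise:} An adversary who knows the code and the message changes at most $\delta Cn/2$ symbols in total, where $0\le\delta\le1$. If $p$ is the fraction of all symbols that may be corrupted, as in~\cite{WJ}, then $\delta=2pE/C$.

\noindent{\bf Performance:} A code is {\it good} if every sink recovers every message under every permitted error pattern. Its rate is $\log_q|\calM|/(Cn)$. The capacity $R_q(\calG,\delta)$ is the upper limit, as $n\to\infty$, of the best rate of a good code. We put
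\[
R_q^*(\delta)=\inf_{\calG}R_q(\calG,\delta),\qquad \RGV(\delta)=1-H_q(\delta),
\]
where $H_q$ is the $q$-ary entropy function.

\noindent{\bf Conventions:} Entropy and mutual information are in base $q$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $q\to\infty$, uniformly over all $n$ that are large enough in terms of $q$.

\section{Motivating Example}
Let $\delta=1-\gamma$, where $\gamma=q^{-a}$ and $0<a<1/2$.

\noindent{\it Benchmark 1:} If $q$ is a square prime power, there are arbitrarily long codes of relative distance above $\delta$ whose rates approach
\begin{equation}\label{eq:tvz}
1-\delta-\frac1{\sqrt q-1},
\end{equation}
see~\cite{TVZ,GS}. Routing such a code serves one sink at rate $(1-o(1))\gamma$. By comparison, $\RGV(\delta)=(1-a+o(1))\gamma$.

\noindent{\it Benchmark 2:} The $q$-ary form of the end-to-end GV-type rate of~\cite{WJ} is $1-\frac EC H_q(\delta C/E)$. It applies to many sinks, but becomes negative as $E/C$ grows.

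\noindent{\it The cost of mixing:} The following heuristic motivates the converse. Suppose that $k$ symbols on a cut all depend on the same $j$ upstream symbols, and $j/k$ is of order $\gamma$. With $j$ upstream errors the adversary can select any of $q^j$ words on the cut. A given word agrees with a random target in $uk$ positions with probability about $(uq)^{-uk}$. The best word should therefore have about $j/(1-a)$ agreements. Spending $j$ errors upstream then saves more than $j$ errors on the cut.

A general code might defend itself by mixing less, by adding redundancy to each packet, or by testing its packets for consistency. We prove that on a suitable network no defence works at a rate appreciably above $(1-a)\gamma$.

\section{Low-Leakage Coupling}\label{sec:coupling}
Fix constants $0<g<h_0<1$, and put
\[
Q=\lceil q^{h_0}\rceil,\qquad h=\log_qQ,\qquad m=\lceil\ln^2q\rceil,\qquad \eta=\frac1{q\ln q}.
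\]
Given maps $\chi_t:\Sigma\to[Q]$, the {\it hash} of a word $X$ is $\hat X=(\chi_t(X_t))_t$. If $X$ has length $N$, its {\it deficiency} given $U$ is
\[
\df(\hat X|U)=hN-H(\hat X|U).
\]
Deficiency is nonnegative and obeys the chain rule. Conditioning on a further variable $U'$ increases it by $I(\hat X;U'|U)$.

Let $T\subseteq[n]$ contain each position independently with probability $1/m$. We always regard $T$ as known. Since $H(X_T)\le n/m$, any random packet $X$ satisfies
\begin{equation}\label{eq:sub}
\sum_t\bigl(h-H(\hat X_t|U,X_{T\setminus t})\bigr)\le\df(\hat X|U,X_T)\le \df(\hat X|U)+n/m.
\end{equation}

\begin{definition}
Let $Y$ have distribution $\mu$ on $\Sigma^n$, with marginals $\mu_t$. Put $\nu_t(c)=\Pr(Y_t=c\,|\,Y_{T\setminus t})$. The {\it light part} of $\mu$ is
\[
\Gamma_t(c)=\Ex\min\{\nu_t(c),q^{-g}\}.
\]
Thus $0\le\Gamma_t(c)\le\mu_t(c)$.
\end{definition}

\begin{claim}\label{cl:light}
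$\sum_t\bigl(1-\sum_c\Gamma_t(c)\bigr)\le\df(\hat Y)/(h-g)+o(n)$.
\end{claim}
\begin{proof}
The $t$th summand is at most $\epsilon_t=\Pr(\nu_t(Y_t)>q^{-g})$. At most $q^g$ symbols $c$ have $\nu_t(c)>q^{-g}$. Hence $H(\hat Y_t|Y_{T\setminus t})\le\log_q2+\epsilon_tg+(1-\epsilon_t)h$. Sum over $t$ and use~\eqref{eq:sub}.
\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
Let $q$ be large and $0<u\le q^{g-1}/\ln^6q$. For any random packet $X$ and any distribution $\mu$ on $\Sigma^n$, with light part $\Gamma$, there is a channel taking $X$ to $Y\sim\mu$ such that
\begin{equation}\label{eq:hits}
\Ex\agr(X,Y)\ge u\sum_t\Ex\frac{\Gamma_t(X_t)}{\mu_t(X_t)+\eta}-\frac{u}{h-g}\df(\hat X)-o(un).
\end{equation}
Moreover, for every Markov chain $U-X-Y$,
\begin{equation}\label{eq:leak}
I(U;Y)\le\frac{ug}{h}\df(\hat X|U)+o(un).
\end{equation}
The error terms are uniform over the distributions and the maps $\chi_t$.
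\end{lemma}
\begin{proof}
{\bf Construction.} Give each position an independent uniform {\it level} in $[m^2]$, and choose $i$ uniformly in $[m]$. Call these choices the {\it design}. Positions of level below $i$ are {\it early}, and those of level $i$ form the {\it window}. Take $T$ to be the set of positions of level at most $m$. We generate $Y$ one symbol at a time: first the early positions, then the window, then the rest.

Let $\alpha'$ be the law of $Y_t$ under $\mu$ given the preceding symbols of $Y$. Outside the window, draw $Y_t$ from $\alpha'$ without looking at $X$. For $t$ in the window, let $\pi'$ be the law of $Y_t$ under $\mu$ given only the early symbols. Define $\alpha$ and $\pi$ in the same way for $X$. As functions on $\Sigma$, put
\[
x=\min\{\alpha,\pi,q^{-g}\},\qquad y=\min\{\alpha',\pi',q^{-g}\},\qquad d=\frac{um^2xy}{\mu_t+\eta}.
\]
Since $um^2/\eta\le q^g/2$, we have $d\le\frac12\min\{\alpha,\alpha'\}$. Write $|d|=\sum_cd(c)$. If $X_t=c$, set $Y_t=c$ with probability $\kappa(c)=d(c)/\alpha(c)$. Otherwise draw $Y_t$ from $(\alpha'-d)/(1-|d|)$.

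Fix the design. Given the preceding symbols of $X$, the preceding symbols of $Y$ are independent of $(X,U)$. So given the preceding symbols of both words, $Y_t$ has law $d+(\alpha'-d)=\alpha'$. It follows that $Y\sim\mu$, and that $Y$ is independent of the early part of $X$. By construction, $(X,U)$ is independent of the early part of $Y$.

A position $t$ lies in the window with probability $m^{-2}$. All expectations concerning $t$ below are conditioned on this event, which leaves the law of $i$ and of the other levels unchanged.

{\bf Agreements.} Let $\xi_t$ be the law of $X_t$. We have $xy\ge x\pi'+\pi y-\pi\pi'$. The two independence statements give $\Ex[xy]\ge\mu_t\Ex x+\xi_t\Ex y-\xi_t\mu_t$. Since $\Ex x\le\xi_t$,
\begin{equation}\label{eq:one}
\Pr(X_t=Y_t)\ge u\sum_c\left(\frac{\xi_t(c)\,\Ex y(c)}{\mu_t(c)+\eta}-\bigl(\xi_t(c)-\Ex x(c)\bigr)\right).
\end{equation}
Fix $c$. Let $z_l$ be the probability that $Y_t=c$ given the other symbols of level at most $l$. This is a martingale in $[0,1]$ with $z_0=\mu_t(c)$, so
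\[
\sum_{l=1}^m\Ex[z_l\ln(z_l/z_{l-1})]\le z_0\ln(1/z_0).
\]
Here $\pi'(c)=z_{i-1}$, and the conditioning in $\alpha'(c)$ lies between those in $z_{i-1}$ and $z_i$. Apply Pinsker's inequality to the densities $z_l/z_0$ and average over $i$. This gives
\[
\Ex|\alpha'(c)-\pi'(c)|\le\Ex|z_i-z_{i-1}|\le z_0\sqrt{2\ln(1/z_0)/m}=o(z_0+\eta).
\]
For the last step, treat $z_0\ge q^{-3}$ and $z_0<q^{-3}$ separately. By concavity, $\Ex\min\{\pi',q^{-g}\}\ge\Gamma_t$. Hence $\Ex y\ge\Gamma_t-o(\mu_t+\eta)$. The same argument bounds $\Ex x$ from below by the light part of the law of $X$, less $o(\xi_t+\eta)$. Substitute both bounds in~\eqref{eq:one}, sum over $t$, and apply Claim~\ref{cl:light} to $X$. This proves~\eqref{eq:hits}.

{\bf Leakage.} The design is independent of $U$, so conditioning on it can only increase $I(U;Y)$. In the chain rule only window positions contribute. Let $\tilde\alpha$ be the law of $X_t$ given $U$ and the preceding symbols of $X$, and let $\tilde\alpha'$ be the resulting law of $Y_t$. Position $t$ contributes at most $m^{-2}\Ex\,\mathrm{KL}(\tilde\alpha'\|\alpha')$.

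Put $A=\kappa\tilde\alpha$ and $\beta=1/(1-|d|)\le2$. Then $\tilde\alpha'\le A+\beta\alpha'$ and $A\le q^g\tilde\alpha\alpha'$. In nats,
\begin{align*}
\mathrm{KL}(\tilde\alpha'\|\alpha')&\le\ln\beta+\sum_c(A+\beta\alpha')\ln(1+A/\alpha')\\
&\le2|d|+\sum_c\kappa\tilde\alpha\,\bigl(2+\ln(1+q^g\tilde\alpha)\bigr).
\end{align*}
Now $\kappa\le um^2\pi'/(\mu_t+\eta)$. Its mean given $X$, $U$ and the design is therefore at most $um^2$. In particular $\Ex|d|\le um^2$. So in base $q$, position $t$ contributes at most
\[
u\,\Ex\bigl(g+\log_q\tilde\alpha(X_t)\bigr)^++5u/\ln q.
\]
Let $q^{\zeta}$ be the conditional probability of the realized value of $\hat X_t$, given $U$ and the preceding symbols of $X$. Then $\log_q\tilde\alpha(X_t)\le\zeta\le0$, and $(g+\zeta)^+\le(g/h)(h+\zeta)^+$. The negative part of $h+\zeta$ has mean at most $1/\ln q$, because $\hat X_t$ takes at most $Q$ values. The preceding positions lie in $T\setminus t$, so
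\[
\Ex(h+\zeta)^+\le h-H(\hat X_t|U,X_{T\setminus t})+1/\ln q.
\]
Summing over $t$ and using~\eqref{eq:sub} proves~\eqref{eq:leak}.
\end{proof}

\section{Main Results}
The first two theorems are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}. The other two follow from them.

\begin{theorem}[GV-Type Converse]\label{thm:conv}
For each $q$ there is an explicit network $\calG_q$, with mincut $q^{50}$, such that the following holds. If $a\in(0,1)$ is fixed and $\gamma=q^{-a+o(1)}$, then
\[
R_q(\calG_q,1-\gamma)\le(1-a+o(1))\gamma.
\]
\end{theorem}

\begin{theorem}[GV-Type Achievability]\label{thm:ach}
Fix $a\in(0,1)$ and $0<\lambda<1-a$. For all $q\ge q_0(a,\lambda)$, every network $\calG$ and every $\delta\in[0,1]$,
\[
R_q(\calG,\delta)\ge\lambda(1-\delta-q^{-a}).
\]
\end{theorem}

\begin{theorem}[Worst-Network Capacity]\label{thm:cap}
Fix $\varepsilon\in(0,1)$. As $q\to\infty$, uniformly over $q^{-1+\varepsilon}\le\gamma\le1$,
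\[
R_q^*(1-\gamma)=(1+o(1))\,\RGV(1-\gamma)=(1+o(1))\,\gamma\log_q(\gamma q).
\]
\end{theorem}
\begin{proof}
By passing to subsequences, assume $\gamma=q^{-a+o(1)}$ with $a\in[0,1)$. Expanding $H_q$ gives $\RGV(1-\gamma)=(1-a+o(1))\gamma$. For the upper bound use Theorem~\ref{thm:conv} if $a>0$, and the Singleton bound on one edge if $a=0$. For the lower bound use Theorem~\ref{thm:ach} with $a'>a$ and $\lambda<1-a'$, and let $\lambda$ approach $1-a$.
\end{proof}

\begin{theorem}[Failure of Max-Flow Min-Cut]\label{thm:fail}
Fix $a\in(0,1/2)$.
\begin{enumerate}
\item Let $\delta=1-q^{-a}$. Each sink of $\calG_q$ alone can be served at rate $(1-o(1))q^{-a}$, but $R_q(\calG_q,\delta)=(1-a+o(1))q^{-a}$.
\item For every fixed $\delta\in(0,1)$, we have $R_q^*(\delta)\le1-\delta-(a\delta-o(1))q^{-a}$. For large square prime powers $q$, this is less than the rate~\eqref{eq:tvz} available to each sink alone.
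\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply~\eqref{eq:tvz} to a sub-alphabet whose size is a power of $4$ in $(q/4,q]$, and use Theorems~\ref{thm:conv} and~\ref{thm:ach}.

For the second, put $\gamma=q^{-a}$, $C=q^{50}$ and $C'=\lceil(1-\gamma)C/\delta\rceil$. Add $C'-C$ nodes to $\calG_q$, each with an edge from the source and an edge to every sink. The mincut becomes $C'$. In a good code, keep the messages that give the most common tuple of packets on the new source edges. They form a good code on $\calG_q$ with parameter $1-\gamma$. So the capacity of the new network is at most
\[
\frac{C'-C+(1-a+o(1))\gamma C}{C'}\le1-\delta-(a\delta-o(1))\gamma.\qedhere
\]
\end{proof}

\noindent{\it Remark:} Theorem~\ref{thm:cap} separates the GV rate from the Singleton bound $1-\delta$ only when $\gamma$ is polynomially small in $q$. For fixed $\delta$ we do not determine the exact gap to the Singleton bound. Theorem~\ref{thm:fail} shows that it decays more slowly than every power of $1/q$.

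\section{Converse}\label{sec:conv}
We prove Theorem~\ref{thm:conv}. Fix constants $1-a<g<h_0<r<1$, and use the notation of Section~\ref{sec:coupling}. Suppose that a good code on the network below has $|\calM|\ge q^{r\gamma Cn}$. We derive a contradiction for all large $q$ and $n\ge n_0(q)$. Put
\[
u=\frac{4h\gamma}{h-g},\qquad k=q^2,\qquad j=\lfloor(u-2\gamma)k\rfloor,\qquad\theta=j/k.
\]
Both $u$ and $\theta$ are of order $\gamma$, so Lemma~\ref{lem:couple} applies. Since $ug/h=u-4\gamma$,
\begin{equation}\label{eq:theta}
ug/h+\gamma\le\theta\le u-2\gamma.
\end{equation}

\subsection{The network and the attack}
Let $C=q^{50}$ and $D=q^{11}$. The source of $\calG_q$ has one edge to each of $C^2$ {\it relays}. For each set $A$ of $D$ relays there is a {\it mixer}, with one edge from each relay in $A$ and a single outgoing edge to its own {\it repeater}. For each family of $C$ distinct such sets that has a system of distinct representatives, there is a sink with one edge from each of the corresponding repeaters. Every sink has mincut exactly $C$.

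Let $X_i$ be the packet received by relay $i$. If there are no errors between relays and mixers, mixer $A$ sends a function $Z_A$ of $X_A=(X_i)_{i\in A}$. Unless stated otherwise, these denote the error-free packets of a uniformly random message.

Fix a sink and two distinct messages. Their words $(Z_A)$ at that sink agree in at most $\gamma Cn+2$ positions. Otherwise the adversary could move both to a common word on the edges entering the repeaters. More generally, first replace the packets of $\theta C$ relays arbitrarily in the transmission of the first message. This uses at most $\theta Cn<\delta Cn/2$ errors. By the same argument,
\begin{equation}\label{eq:attack}
\text{the two resulting words agree in at most }(\theta+\gamma)Cn+2\text{ positions.}
\end{equation}

\subsection{Choosing a sink and two messages}
Let $B=q^6$. A {\it sunflower} consists of a {\it kernel} $J$ of $j$ relays and $Bk$ {\it petals} $K_e$ of $D-j$ relays each. The petals are arranged in $B$ consecutive batches of $k$. The {\it output} of petal $e$ is $Z_e=Z_{J\cup K_e}$. Make the following random choices.
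\begin{itemize}
\item Choose $v$ uniformly in $\{0,\dots,q^{48}-1\}$. Choose $v$ {\it revealed} relays and $C/k$ sunflowers uniformly, with all the sets involved disjoint.
\item For each petal independently, choose a number uniformly in $\{0,\dots,\lceil n/q^8\rceil-1\}$. Choose that many independent uniform positions of its output. The symbols at these positions are its {\it pins}.
\item In each sunflower, choose one {\it active} batch uniformly.
\item For each position of each output, choose an independent uniformly random map $\Sigma\to[Q]$ as its hash.
\end{itemize}
All information quantities below are conditioned on these choices and averaged over them. The $C$ active petals determine a sink.

Let $V$ consist of the packets of the revealed relays and all the pins. For fixed choices it takes at most $q^{2Cn/q^2}=q^{o(\gamma Cn)}$ values. Let $M$ be uniform, and let $M'$ be a conditionally independent copy of $M$ given $V$. Then $\Pr(M=M')\le q^{o(\gamma Cn)}/|\calM|=o(\gamma)$.

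From now on fix one sunflower, and number its active petals $1,\dots,k$. Let $L$ consist of the packets of the relays in these petals. Then $(Z_1,\dots,Z_k)=F(X_J,L)$ for some function $F$. The kernels contain $\theta C$ relays in total, and each affects only its own sunflower. So~\eqref{eq:attack} and symmetry give
\begin{equation}\label{eq:upper}
\Ex\max_{w}\agr\bigl(F(w,L(M)),\,(Z_1,\dots,Z_k)(M')\bigr)\le(\theta+\gamma+o(\gamma))kn.
\end{equation}
We will contradict this. The first lemma says that the outputs are nearly independent, because a mixer cannot say much about a random small subset of its inputs.

\begin{lemma}\label{lem:indep}
Let $Z_{-e}$ denote the outputs of all petals of the sunflower other than $e$. Then
\[
I(Z_e;Z_{-e}|V)\le3n/q^9,\qquad\frac1n\sum_tI(Z_{e,t};Z_{-e}|V)\le3/q.
\]
\end{lemma}
\begin{proof}
Let $V'$ be $V$ without the pins of this sunflower. Let $H_i$ be the entropy of the packet of a random relay outside the other sunflowers, given their pins and the packets of $i$ further such relays. The sequence $H_i$ is nonincreasing and lies in $[0,n]$. Our sunflower has $N\le q^{19}$ relays. Given $V'$, the sum of the entropies of their packets exceeds their joint entropy by
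\begin{equation}\label{eq:tc}
\Ex_v\sum_{i<N}(H_v-H_{v+i})\le N^2n/q^{48}\le n/q^{10}.
\end{equation}

The set $A=J\cup K_e$ has room for $q^9$ disjoint $j$-subsets $J_i$. By~\eqref{eq:tc}, a random choice of them satisfies
\[
\sum_iI(Z_e;X_{J_i}|V')\le H(Z_e)+n/q^{10}\le2n.
\]
The output $Z_e$ depends only on $A$, and $J$ is a uniform $j$-subset of $A$. Hence $I(Z_e;X_J|V')\le2n/q^9$. If $K$ is the union of the other petals, then
\[
I(Z_e;Z_{-e}|V')\le I(Z_e;X_J|V')+I(X_A;X_K|V')\le3n/q^9.
\]
Each remaining pin is a function of $Z_e$ or of $Z_{-e}$, so conditioning on it preserves this bound. This proves the first inequality.

For the second, condition on $V'$ and the pins of the other petals. Apply the chain rule to $\lceil n/q^8\rceil$ independent uniform positions of $Z_e$. The terms sum to at most $3n/q^9$, and their average is the left side of the second inequality.
\end{proof}

The second lemma uses a different sink to show that the outputs depend strongly on the kernel.

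\begin{lemma}\label{lem:spread}
For every set $S$ of $j$ active petals, $\df(\hat Z_S|V,L)=o(jn)$. Consequently $\df(\hat Z_e|V,L)=o(n)$ for each active petal $e$.
\end{lemma}
\begin{proof}
Choose $\lceil C/j\rceil$ further random disjoint kernels $J_b$ among the unused relays. The first $C$ of the sets $J_b\cup K_e$, $e\in S$, determine a sink, since representatives can be taken from the kernels. Its word contains $\lfloor C/j\rfloor$ complete {\it blocks} $(Z_{J_b\cup K_e})_{e\in S}$, each of length $jn$.

Put $\epsilon=1/\sqrt{\ln q}$, and let $V'$ be as in the previous proof. Call a block {\it heavy} for a message if there is a set $I$ of at least $\epsilon jn$ positions on which its pattern has conditional probability at least $Q^{-|I|}$ given $(V',L)$. For a given block, set $I$ and value of $(V',L)$, there are at most $Q^{|I|}$ such patterns.

Suppose that a message has at least $b_0=\lceil2\gamma C/(\epsilon j)\rceil$ heavy blocks. List one such pattern from each in turn, until their total length first exceeds $\gamma Cn+2$. This list determines the message. Count the values of $(V',L)$, the blocks used, the sets $I$ and the patterns. The number of these messages is at most
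\[
q^{o(\gamma Cn)}\cdot2^C\cdot2^{b_0jn}\cdot Q^{\gamma Cn+2+jn}=q^{(h+o(1))\gamma Cn}=o(|\calM|).
\]
For every other message, the fraction of heavy blocks is $O(\gamma/\epsilon)=o(1)$. The kernel $J$ can be exchanged with any $J_b$ without affecting $(V',L)$. So $Z_S$ is heavy with probability $o(1)$.

Let $P$ denote probability given $(V',L)$, and let $z$ be a value of $Z_S$ that is not heavy. Averaging over the hash maps gives
\[
\Ex\bigl[Q^{jn}P(\hat Z_S=\hat z)\bigr]=\sum_{z'}P(z')Q^{\agr(z,z')}\le\sum_IQ^{|I|}P\bigl((Z_S)_I=z_I\bigr)\le2^{jn}q^{\epsilon jn}.
\]
The deficiency is the mean of $\log_q\bigl(Q^{jn}P(\hat Z_S=\hat z)\bigr)$ over $z$, and this logarithm never exceeds $jn$. By Jensen's inequality, $\df(\hat Z_S|V',L)=o(jn)$. The pins of our sunflower add at most $Bkn/q^8=n=o(jn)$.

The last assertion follows from symmetry and $\sum_{e\in S}\df(\hat Z_e|V,L)\le\df(\hat Z_S|V,L)$.
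\end{proof}

\subsection{Constructing the forged outputs}
Let $\Omega$ denote the outputs, under $M'$, of the batches before the active one. We construct $W=(W_1,\dots,W_k)$ and $Y=(Y_1,\dots,Y_k)$ as follows. Draw $(V,L,W)$ with the law of $(V,L,Z_1,\dots,Z_k)$. Draw $\Omega$ independently of $(L,W)$ given $V$. Put
\[
\calH_e=(V,L,\Omega,Y_1,\dots,Y_e).
\]
For $e=1,\dots,k$, apply Lemma~\ref{lem:couple} conditionally on $\calH_{e-1}$, with input $W_e$, to obtain $Y_e$. The target $\mu^e$ is the law of $Z_e(M')$ given $V$, $\Omega$ and $Z_i(M')=Y_i$ for $i<e$. Denote its light part by $\Gamma^e$.

Then $(L,Y)$ has the law of $\bigl(L(M),(Z_1,\dots,Z_k)(M')\bigr)$, and $W=F(w,L)$ for some $w$. Hence $\Ex\agr(W,Y)$ is at most the left side of~\eqref{eq:upper}. The next two claims control the two main terms of~\eqref{eq:hits}.

\begin{claim}\label{cl:def}
$\sum_{e=1}^k\df(\hat W_e|\calH_{e-1})=o(kn)$.
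\end{claim}
\begin{proof}
Let $S\subseteq[k]$ be a known random set, containing each index independently with probability $\theta$. Put
\[
U_e=(\hat W_i)_{i\in S,\,i>e},\qquad\Psi_e=\df(U_e|\calH_e).
\]
Then $\Psi_k=0$. Adding a packet increases a deficiency by an amount in $[0,n]$, and $\Ex(|S|-j)^+\le\sqrt j$. So Lemma~\ref{lem:spread} gives $\Psi_0=o(jn)=o(\gamma kn)$. By the chain rule,
\begin{align*}
\Psi_{e-1}&=\df(U_e|\calH_{e-1})+\theta\,\df(\hat W_e|U_e,\calH_{e-1}),\\
\Psi_e&=\df(U_e|\calH_{e-1})+I(U_e;Y_e|\calH_{e-1}).
\end{align*}
Subtracting, and using~\eqref{eq:leak} and~\eqref{eq:theta},
\[
\Psi_{e-1}-\Psi_e\ge\gamma\df(\hat W_e|U_e,\calH_{e-1})-o(\gamma n)\ge\gamma\df(\hat W_e|\calH_{e-1})-o(\gamma n).
\]
Sum over $e$ and divide by $\gamma$.
\end{proof}

\begin{claim}\label{cl:overlap}
Uniformly in $e$,
\[
\frac1n\sum_t\Ex\frac{\Gamma^e_t(W_{e,t})}{\mu^e_t(W_{e,t})+\eta}\ge1-o(1).
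\]
\end{claim}
\begin{proof}
Let $\bar\mu$ be the law of $Z_e(M')$ given only $(V,\Omega)$, with light part $\bar\Gamma$. We first replace $(\mu^e,\Gamma^e)$ by $(\bar\mu,\bar\Gamma)$.

Consider the law $\mu^{(i)}$ of one fixed output given $V$ and the first $i$ other outputs of the sunflower, and its light part $\Gamma^{(i)}$. For fixed $t$ and $c$, the sequence $\mu_t^{(i)}(c)$ is a martingale. By concavity of the minimum, $1-\Gamma^{(i)}_t(c)$ is a submartingale. Any submartingale $z_i$ in $[0,1]$ satisfies
\[
\Ex(z_{i'}-z_i)^2\le\Ex z_{i'}^2-\Ex z_i^2\qquad(i'\ge i).
\]
The petals, with their pins, are exchangeable. So the pair $(\bar\mu,\mu^e)$ is distributed as $(\mu^{(i)},\mu^{(i+e-1)})$, with $i$ uniform in $\{0,k,\dots,(B-1)k\}$. These $B$ index intervals do not overlap. Therefore
\[
\Ex|\mu_t^e(c)-\bar\mu_t(c)|\le B^{-1/2}=q^{-3},\qquad\Ex|\Gamma_t^e(c)-\bar\Gamma_t(c)|\le q^{-3}.
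\]
On $0\le\Gamma\le\mu$, the ratio $\Gamma/(\mu+\eta)$ is $1/\eta$-Lipschitz in each variable. Summing over $c$, the replacement costs at most $2q^{-2}/\eta=o(1)$.

Given $(V,\Omega)$, the symbol $W_{e,t}$ has the law of $Z_{e,t}$ given $V$. By Lemma~\ref{lem:indep} and Pinsker's inequality, this law is within $o(1)$ of $\bar\mu_t$ in total variation, on average over $t$ and the conditioning. The ratio lies in $[0,1]$. So, up to $o(1)$, the required average is
\[
\frac1n\sum_t\Ex\sum_c\frac{\bar\mu_t(c)\bar\Gamma_t(c)}{\bar\mu_t(c)+\eta}\ge\frac1n\sum_t\Ex\sum_c\bar\Gamma_t(c)-q\eta.
\]
By Lemmas~\ref{lem:indep} and~\ref{lem:spread}, the mean deficiency of $\bar\mu$ is at most $\df(\hat Z_e|V,L)+I(Z_e;Z_{-e}|V)=o(n)$. Claim~\ref{cl:light} now shows that the right side is $1-o(1)$.
\end{proof}

Summing~\eqref{eq:hits} over $e$ and using both claims gives $\Ex\agr(W,Y)\ge(u-o(\gamma))kn$. By~\eqref{eq:upper} and~\eqref{eq:theta}, the same quantity is at most $(u-\gamma+o(\gamma))kn$. This is a contradiction. Since $r>1-a$ was arbitrary, Theorem~\ref{thm:conv} follows.\hfill$\Box$

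\section{Achievability}\label{sec:ach}
We prove Theorem~\ref{thm:ach}. Each node partly decodes its incoming packets and mixes the results linearly. It also forwards a short record of how noisy the packets looked. To confuse two messages, the adversary must either make these records match or pay to forge them.

\subsection{The link code}
We may assume $q=2^\ell$. Otherwise use a sub-alphabet of at least half the size, map other received symbols into it, and increase $a$ and $\lambda$ slightly. Put
\[
\sigma=\min\{\lambda,1-a-\lambda\}/1000,\qquad r=\lambda-\sigma,\qquad b=1-\lambda,\qquad\Lambda=\lambda+8\sigma.
\]
A {\it band of width $x$} consists of $x\ell$ of the bits of every symbol in a packet. We round $\lambda$, $\sigma$ and $\sigma^3$ to multiples of $1/\ell$, which the slack below permits. In this section weights and distances are divided by $n$. A set {\it has exponent $x$} if its size is at most $\mathrm{poly}(n)\,q^{xn}$. For example, the words of weight at most $w$ in a band of width $x$ have exponent $xw+1/\ell$.

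A {\it payload} is a pair $z=(z_1,z_2)$ with $z_1\in(\F_2^{r\ell})^n$ and $z_2\in\F_2^{\sigma\ell n}$. There are $q^{\lambda n}$ payloads. The codeword of $z$ consists of a {\it data word} $(z_1,G_1z_1)$ in a band of width $\lambda$, and a {\it control word} $G_2z_2$ in a band of width $b$. We choose binary matrices $G_1,G_2$ such that for all $x$:
\begin{itemize}
\item[(P1)] the nonzero data words of weight at most $x$ have exponent $\lambda x-\sigma+1/\ell$;
\item[(P2)] there are at most $n^2\binom n{xn}q^{(\sigma-bx)n}$ pairs $(z_2,I)$ with $z_2\ne0$, $|I|=xn$, and $G_2z_2$ zero on $I$.
\end{itemize}
Uniformly random matrices have these properties with positive probability, by Markov's inequality. For large $q$ and $n$, it follows that nonzero data words have weight at least $\sigma/2$, and nonzero control words have weight at least $0.99$.

From a received packet $y$, a node computes a long {\it summary} and a short {\it shape}.

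\noindent{\bf Mode A:} Some codeword, necessarily unique, is within distance $\sigma^2$ of $y$. The summary is its payload. The shape is the mode and the exact distance.

\noindent{\bf Modes B and C:} Otherwise, list all $z_2$ whose control word agrees with the control band of $y$ in at least $n/2$ positions. There are at most two, and their agreement sets differ. Order them lexicographically by these sets. The mode is B if some agreement set has size at least $0.6n$, in which case the list has one element. Otherwise the mode is C. The summary consists of
\begin{itemize}
\item the first band of $y$ of width $r-\epsilon$, where $\epsilon=\sigma^3$ in mode B and $\epsilon=2\sigma$ in mode C;
\item the list, and the indicator vectors of its agreement sets.
\end{itemize}
The shape is the mode and the sequence of sizes of the agreement sets.

We pad all summaries with zeros to one binary format, with a slot for $z_1$, two for $z_2$, and two for indicators. By linearity, the shape and the agreement sets depend only on the error. So do the {\it offsets}, meaning the differences between decoded and transmitted values.

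Let the error have weight $w$. Then $w>\sigma^2$ in modes B and C, and $w>0.4$ in mode C. A nonzero offset in $z_2$ requires $w\ge0.98$ in mode A, and $w\ge0.59$ in mode B.

Now compare two transmissions on one edge, with error weights $w,w'$ and payload difference $\Delta$. Put
\[
\omega=w+w',\qquad\bar\omega=(1+q^{-a})\omega.
\]
Let $\calD(\Delta)$ be the set of all differences of summaries that can occur. Let $\calD^=(\Delta)$ be the set of those that can occur with equal shapes.

\begin{lemma}\label{lem:link}
For large $q$ the following hold.
\begin{enumerate}
\item $\calD(\Delta)$ has exponent $\Lambda\omega$.
\item $\bigcup_\Delta\calD^=(\Delta)$ has exponent $\lambda$.
\item If the shapes are equal and $\omega<0.95$, then in both transmissions the true $z_2$ is decoded, and no other.
\item Both $\calD^=(\Delta)$ and $\{\Delta:0\in\calD^=(\Delta)\}$ have exponent $\lambda\bar\omega$. If $\omega\ge0.95$, both also have exponent $\lambda+\Lambda(\bar\omega-1)$.
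\end{enumerate}
\end{lemma}
\begin{proof}
1) It suffices to show that the possible values of a summary minus the padded payload, over all payloads and all errors of weight $w$, have exponent $\Lambda w$. In mode A, (P1) gives exponent $\lambda w$ for the offset in $z_1$. An offset in $z_2$, when possible, adds $\sigma\le2\sigma w$. In mode B the exponent is at most $rw+\sigma^3+2/\ell+2\sigma w$, where $\sigma^3$ accounts for the omitted band. In mode C it is at most $(r-2\sigma)w+4\sigma+3/\ell$. The lower bounds on $w$ make each of these at most $\Lambda w$.

2) In modes A, B and C, the summaries lie in subspaces of exponents $\lambda$, $\lambda-\sigma^3+1/\ell$ and $r+2/\ell$ respectively.

3) This is immediate in mode A. In the other modes, say $w<0.475$. In the first transmission the true control word has relative agreement $s\ge1-w>0.525$, so it is alone in the list. The second list then also has one element, with agreement $s$. If that element were wrong, we would have $w'\ge s-0.01$, and so $\omega\ge0.99$.

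4) If $\bar\omega\ge1$, use part 2 and the total number of payloads. Assume then that $\bar\omega<1$, so that $1-\omega>q^{-a}/2$. It suffices to establish the exponent
\[
f=\begin{cases}\lambda\omega,&\omega<0.95,\\ \lambda\omega-8\sigma(1-\omega)=\lambda-\Lambda(1-\omega),&\omega\ge0.95.\end{cases}
\]
Direct substitution shows that
\begin{align}
f&\ge\max\{r\omega,\ \lambda\omega-0.4\sigma,\ \lambda-\Lambda(1-\omega),\ r\omega+\sigma-b(1-\omega)\},\label{eq:f1}\\
f&\ge r\omega+2\sigma^3\quad\text{if }\omega\ge2\sigma^2,\label{eq:f2}\\
f&\ge(r-2\sigma)\omega+2.4\sigma\quad\text{if }\omega\ge0.8.\label{eq:f3}
\end{align}
Let $\calT$ be the set of payloads with $z_2\ne0$ whose control word and first band of width $r-2\sigma$ vanish on a common set of $(1-\omega)n$ positions. By (P2) and $\binom n{xn}\le(\mathrm e/x)^{xn}$, it has exponent
\[
\lambda-\Bigl(1-3\sigma-\log_q\frac{\mathrm e}{1-\omega}\Bigr)(1-\omega)\le\lambda-\Lambda(1-\omega)\le f.
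\]
Here we used that the logarithm is at most $a+o(1)$ and that $\lambda+11\sigma<1-a$.

{\it Mode A.} If the offsets are $c$ and $c'$, the summaries differ by $\Delta+c-c'$. For both sets it suffices to count the values of $c-c'$.

If $c_2=c_2'=0$, the data word of $c-c'$ has weight at most $\omega+2\sigma^2$. Then (P1) and~\eqref{eq:f1} give exponent $f$.

Otherwise, say $c_2'\ne0$. Since $\omega<1$, we have $c_2=0$. If $c=0$, the distance recorded in both shapes is $w$. The codeword of $c'$ then has weight at most $\omega$, so $c'\in\calT$. If $c\ne0$, then $w\ge\sigma/2-\sigma^2$. So $G_2c_2'$ has weight at most $w'+\sigma^2\le\omega-\sigma/3$. By (P2) and~\eqref{eq:f1}, the pairs $(c_1-c_1',c_2')$ have exponent
\[
r(\omega+2\sigma^2)+\sigma-b(1-\omega+\sigma/3)+2/\ell\le r\omega+\sigma-b(1-\omega)\le f.
\]

{\it Modes B and C, first set.} In mode B, at most one of the two offsets is nonzero, since $\omega<1$. Suppose it is $c_2'$. The common relative agreement is at least $1-w$, so $G_2c_2'$ has weight at most $\omega$. By (P2), the differences of summaries have exponent
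\[
(r-\sigma^3)\omega+\max\{0,\sigma-b(1-\omega)\}+3/\ell.
\]
This is at most $f$ by~\eqref{eq:f1} and $\omega>2\sigma^2$. In mode C the exponent is $(r-2\sigma)\omega+2\sigma+3/\ell$, and~\eqref{eq:f3} applies.

{\it Modes B and C, second set.} Suppose that the summaries are equal, and say $w\le1/2$. The true $z_2$ of the first transmission is in the first list. It is therefore also in the second list, with the same agreement set. At least $(1-\omega)n$ positions are error-free in both transmissions. At each of them the two transmitted codewords agree, both in the control band and in the first band of width $r-\epsilon$. If $\Delta_2\ne0$, this gives $\Delta\in\calT$. The possibilities with $\Delta_2=0$ have exponent $(r-\epsilon)\omega+\epsilon+1/\ell$. This is at most $f$, by~\eqref{eq:f2} in mode B and by~\eqref{eq:f3} in mode C.
\end{proof}

\subsection{The network code}
Each node has a {\it flag}, a binary string of fixed length. The flag of the source is empty. The {\it record} of an edge consists of its shape and a prefix of each decoded $z_2$, of the same length as the flag of the tail. The flag of any other node is the list of the records of its incoming edges. By induction, all flags have at most $c_{\calG}\log n$ bits, where $c_{\calG}$ depends only on the network.

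The {\it state} of the source is the message, a binary vector of length $\lfloor RC\ell n\rfloor$. The state of any other node consists of its summaries and its flag. For each edge $e$, choose an independent uniformly random binary matrix $F_e$. The tail multiplies its state by $F_e$ to get a payload, overwrites the prefix of $z_2$ with its flag, and sends the codeword.

Thus the payload is a linear function of the state. A fixed nonzero difference of states gives a payload difference that is uniform on a set of size $q^{\lambda n}/\mathrm{poly}(n)$.

\subsection{Error analysis}
If the code is not good, there are two transmissions, with different messages, in which some sink has the same state. Fix the following data:
\begin{itemize}
\item the sink and the error weights $w_e,w_e'$ on all edges;
\item the set $\calS$ of nodes whose states differ;
\item the set $\calF\subseteq\calS$ of nodes whose flags differ.
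\end{itemize}
There are $\mathrm{poly}(n)$ choices. The set $\calS$ contains the source and not the sink, so at least $C$ edges leave it. Also $\sum_e\bar\omega_e\le(\delta+q^{-a})C$.

Call an edge {\it exposed} if its head is in $\calF$. Call it {\it forged} if its tail is in $\calF$ and its head is not. Call all other edges {\it ordinary}. Forged and ordinary edges have equal records, hence equal shapes. By Lemma~\ref{lem:link}.3, a forged edge has $\omega_e\ge0.95$, since otherwise its two records would contain the two different flags. Put
\[
f_e=\begin{cases}\Lambda\bar\omega_e&\text{if $e$ is exposed},\\ \lambda+\Lambda(\bar\omega_e-1)&\text{if $e$ is forged},\\ \lambda\bar\omega_e&\text{if $e$ is ordinary}.\end{cases}
\]
All these numbers are nonnegative.

List the candidate assignments of nonzero state differences to the nodes of $\calS$, in topological order. There are at most $q^{RCn}$ choices at the source, and $\mathrm{poly}(n)$ choices for the differences of flags. For an edge with head in $\calS$, the difference at its tail determines $\Delta$. Lemma~\ref{lem:link} then leaves a set of exponent $f_e$ for the difference of its summaries.

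This list does not depend on the matrices of the edges leaving $\calS$. Each such edge must have $0\in\calD^=(\Delta)$. For a fixed candidate these events are independent. By Lemma~\ref{lem:link}.4, each has probability at most $\mathrm{poly}(n)q^{(f_e-\lambda)n}$. The probability of a confusion with the fixed data is therefore at most
\begin{equation}\label{eq:union}
\mathrm{poly}(n)\,q^{\,n\left(RC-\lambda C+\sum_ef_e\right)}.
\end{equation}

Let $N$ be the number of forged edges, and let $x$ be the sum of $\bar\omega_e$ over the exposed and forged edges.

\noindent{\bf Case 1 ($x\le N$):} Here $\sum_ef_e=\lambda\sum_e\bar\omega_e+8\sigma(x-N)\le\lambda\sum_e\bar\omega_e$.

\noindent{\bf Case 2 ($x>N$):} Repeat the count, but list differences only at the nodes of $\calS\setminus\calF$. Exposed edges then play no part. For a forged edge with head in $\calS$, allow every difference in the set of Lemma~\ref{lem:link}.2. For a forged edge leaving $\calS$, bound the probability by $1$. This gives~\eqref{eq:union} with $f_e=0$ on exposed edges and $f_e=\lambda$ on forged edges. Since $N<x$, again $\sum_ef_e\le\lambda\sum_e\bar\omega_e$.

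In both cases~\eqref{eq:union} is exponentially small in $n$ whenever $R<\lambda(1-\delta-q^{-a})$. A union bound over the fixed data shows that good codes of rate $R$ exist for all large $n$. The threshold on $q$ came only from the link code, so it does not depend on the network. This proves Theorem~\ref{thm:ach}.\hfill$\Box$

\section{Conclusion}
For large alphabets and $1-\delta\ge q^{-1+\varepsilon}$, the multicast rate that a minimum cut guarantees against worst-case symbol errors is asymptotically the GV rate. The advantage of algebraic-geometry codes survives routing to one sink, but in general it does not survive multicast.

Whether max-flow min-cut also fails for uniquely decoded bit-flips is not settled here. The networks $\calG_q$ are very large, and we have not tried to make them small. Our codes are not claimed to be efficiently decodable.

\end{document}
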